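# The Price of Side Information in Auction Learning: Tight Sample Complexity for Bounded and Regular Valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

In an auction with side information, the seller sees a signal for each of $n$ bidders and knows only that a higher signal means a stochastically higher valuation. She must learn a near-optimal auction from past signal–valuation pairs. Devanur, Huang and Psomas (2016) introduced this model. To our knowledge, the joint dependence of its sample complexity on $n$ and the accuracy $\varepsilon$ has remained undetermined. We determine it up to constant factors in two settings. (a) For valuations in $[0,1]$ it is $\Theta(n\log(1+n)/\varepsilon^3)$, and $\Theta_d(n\log^d(1+n)/\varepsilon^{d+2})$ for signals with $d$ independent coordinates. (b) For regular valuations, when the top $q$ fraction of signals can be ignored, it is $\Theta(n\log(\varepsilon/q)/\varepsilon^4+1/(q\varepsilon^3))$. Thus the costs of many bidders and of rare signals add, whereas earlier methods multiply them. The upper bounds use a markdown on the ranks of signals that resembles the half-Lipschitz price markdown of Xu and Wang (2022), and the algorithms run in near-linear time.

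## 1 INTRODUCTION

Most results on learning auctions assume either that all bidders are alike or that the seller has samples from each bidder's own distribution. A seller who meets new bidders every day has neither. What she has is a score for each bidder, such as income or a predicted click rate, and today's scores may never have appeared in her records. Devanur, Huang and Psomas (2016) model this as follows.

> **Auctions with side information.**
> 1. The seller receives i.i.d. pairs $(\sigma,v)$ of a signal and a valuation from an unknown distribution.
> 2. Then $n$ bidders draw fresh pairs $(\sigma_i,v_i)$. The seller sees only their signals.
> 3. The seller sells one item by a truthful auction.
> 4. Her expected revenue is compared with $\mathrm{OPT}$, that of a seller who sees the same signals and knows the distribution.

Signals order the valuation distributions by stochastic dominance, but these distributions need not vary continuously with the signal. We study two versions.

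(a) **Bounded Valuation (BV):** valuations lie in $[0,1]$, and the target is $\mathrm{OPT}-\varepsilon$.

(b) **Regular Valuation (RV):** valuations are regular given the signal and may be unbounded, and the target is $(1-\varepsilon)\mathrm{OPT}$. Very rare signals could carry all the revenue, so we assume that the top $q$ fraction of signals contributes little.

**Table 1: Sample complexity with side information.**

| Problem | Earlier methods (see Section 2) | This work (upper and lower bound) |
|---|---|---|
| BV, scalar signal | $\tilde O(n^2/\varepsilon^3)$ | $n\log(1+n)/\varepsilon^3$ |
| BV, $d$ independent coordinates | – | $n\log^d(1+n)/\varepsilon^{d+2}$ |
| RV, scalar signal | $\tilde O(n/(q\varepsilon^3))$ | $n\log(\varepsilon/q)/\varepsilon^4+1/(q\varepsilon^3)$ |

**Summary of Results.**

1. An algorithm, Grid-Myerson, attains the BV rates in Table 1 (Theorem 6). A guarded version attains the RV rate (Theorem 7). For scalar signals these save factors of $n$ and $\min\{n,\varepsilon/q\}$ respectively, up to logarithms.
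2. Both rates are optimal for every $n$, including their logarithmic factors (Theorems 9 and 10).
3. If the signal is an unknown linear function of $m$ features, the BV sample complexity is $\tilde\Theta(n/\varepsilon^3+nm/\varepsilon^2)$ (Corollary 11).

**Technical Novelty.** Xu and Wang (2022) price under an arbitrary noise distribution by using the fact that revenue is *half-Lipschitz*: a small price cut costs little, although a small increase may cost everything. They discretize the unknown distribution and absorb the rounding error in a price markdown.

We find a similar structure in a bidder's *rank* $s$, the fraction of the population with a higher signal. Demoting every bidder from rank $s$ to rank $(1+\gamma)s+q$ can change an individual demand curve completely. For the market as a whole, however, it is equivalent to dismissing the top $q$ fraction and then a random fraction, at most $\gamma$, of the rest. This markdown pays for a geometric grid of signals. We charge sampling errors to random dismissals in the same way. That avoids a union bound over the demand estimates, which is why no spare logarithms appear.

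## 2 RELATED WORKS

**Auctions from Samples.** Dhangwatnotai et al. (2015), Cole and Roughgarden (2014) and Huang et al. (2018) study samples without signals. Guo et al. (2019) show that $\tilde\Theta(n/\varepsilon^2)$ samples per bidder are needed for $[0,1]$ valuations and $\tilde\Theta(n/\varepsilon^3)$ for regular ones; see also Guo et al. (2021). Guarding against the largest samples is an idea of Dhangwatnotai et al. Our hard regular distributions adapt those of Huang et al., and we follow Guo et al. (2019) in using a competitor as an outside option. Recent work treats learning curves (Hanneke et al., 2026) and pricing queries (Jin et al., 2026).

**Side Information.** The closest work is Devanur et al. (2016). They introduce the model, observe that a tail condition is needed, prove strong revenue monotonicity, and give upper and lower bounds that they describe as almost matching. We claim no new polynomial rate for one bidder with a scalar signal. Our subject is the dependence on $n$.

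Their reduction gives each bidder the $\ell$ samples whose signals lie just below his own, and then calls a learner without signals. With $N$ samples this shifts ranks by about $\ell/N$, so it needs $N\approx\ell/q$, where $q=\varepsilon/n$ in BV. The middle column of Table 1 is not a quotation from their paper. It is what this reduction gives, in our notation, with the later optimal values of $\ell$ from Guo et al. (2019).

**Estimation under Order Constraints.** Geometric histograms, and the logarithm they produce, go back to Birgé (1987) for monotone densities and to Biau and Devroye (2003) in higher dimension. Our grids, in both the upper and lower bounds, follow theirs. Mösching and Dümbgen (2020) estimate stochastically ordered distributions, and Henzi et al. (2023) do so with an unknown index. These works bound estimation error rather than revenue.

**Feature-based Pricing.** Xu and Wang (2022, 2026) and Lykouris et al. (2025) use conservative prices for one buyer per round, with linear valuations and binary feedback. Here valuations are observed in the samples, bidders compete, and the signal may change the whole shape of the distribution.

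## 3 PRELIMINARIES

**Symbols and Notations.** We describe a valuation $v\ge0$ by its *demand function* $F(p)=\Pr[v\ge p]$ for $p>0$. Thus $F\ge G$ means stochastic dominance. For $\alpha\in[0,1]$, the demand $\alpha F$ describes a bidder whose value is reset to $0$ with probability $1-\alpha$. We write $F_\sigma$ for the demand given signal $\sigma\in\mathbb R^d$.

If $U$ is uniform on $(0,1)$, then $\sup\{p:F(p)\ge U\}$ has demand $F$, with $\sup\emptyset=0$. We call $U$ its quantile. The *revenue curve* is $R(u)=u\sup\{p:F(p)\ge u\}$, and $F$ is *regular* if $R$ is concave. This permits an atom at the top of the support. The letter $C$ denotes absolute constants that may change between lines.

Auctions may be randomized. They are dominant-strategy truthful and individually rational, with nonnegative payments. For independent bidders with demands $\mathbf F=(F_i)_i$, let $\mathrm{Rev}_i(A;\mathbf F)$ be bidder $i$'s expected payment in auction $A$. Let $\mathrm{Rev}=\sum_i\mathrm{Rev}_i$ and $\mathrm{Opt}(\mathbf F)=\sup_A\mathrm{Rev}(A;\mathbf F)$. Then $\mathrm{OPT}=\mathbb E\,\mathrm{Opt}((F_{\sigma_i})_i)$.

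**Optimal Auctions.** We use the following facts (Myerson, 1981; Elkind, 2007). Here $x_i$ is the probability that bidder $i$ wins.

- **(M1)** An allocation rule is truthfully implementable exactly when each $x_i$ is non-decreasing in $i$'s bid. Given the other bids, $i$ then faces a random threshold, which he pays if he wins.
- **(M2)** Let $G$ have finite support. Join the origin and the points $(G(p),pG(p))$ for $p$ in the support, with $G(0)=1$. The virtual value $\varphi(p)$ is the slope of the segment ending at the point of $p$. The *score* $\psi(p)$ is the positive part of the corresponding slope of the least concave majorant. Then $\mathrm{Rev}(A;\mathbf G)\le\mathbb E\sum_ix_i\varphi_i$ and $\mathrm{Opt}(\mathbf G)=\mathbb E\max_i\psi_i$.
- **(M3)** For regular demands, put $\varphi_i=R_i'(U_i)$. Then $\mathrm{Rev}(A;\mathbf F)\le\sum_iR_i(0+)+\mathbb E\sum_ix_i\varphi_i$. If the valuations are bounded, then $R_i(0+)=0$ and $\mathrm{Opt}(\mathbf F)=\mathbb E\max_i(\varphi_i)_+$.

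For finitely supported $\mathbf G$, the auction $\mathrm{Mye}(\mathbf G)$ rounds bid $i$ down to the support of $G_i$ and computes its score. Bids below all positive support points score $0$. The highest positive score wins, with ties broken by index, and the winner pays his threshold bid. Replacing $G_i$ by $\alpha_iG_i$ with $\alpha_i>0$ does not change the scores.

**Summary of Assumptions.**

**Assumption 1 (ordered signals).** If $\sigma\ge\sigma'$ coordinatewise, then $F_\sigma\ge F_{\sigma'}$. The coordinates of $\sigma$ are independent, with arbitrary unknown marginals.

We break ties in each coordinate with independent uniform tags. The *rank* of a coordinate is the probability that a fresh tagged draw exceeds it. The rank vector $s$ is uniform on $(0,1)^d$, and the demand $F_s$ given $s$ is non-increasing in $s$. The seller can compare ranks but does not know them. We set $F_s=0$ if a coordinate of $s$ is at least $1$. Define
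$$\mathrm{OPT}_{>q}=\mathbb E\,\mathrm{Opt}\big((F_{s_i}\mathbf 1[s_i\in(q,1)^d])_i\big).$$

**Assumption 2 (BV).** Valuations lie in $[0,1]$.

**Assumption 3 (RV).** We have $d=1$, every $F_\sigma$ is regular, and $\mathrm{OPT}_{>q}\ge(1-\varepsilon/2)\mathrm{OPT}$ for a known $q$.

**Sample Complexity.** The sample complexity of either problem is the least number of pairs with which some learner meets the target on every instance satisfying the assumptions. Revenue is taken in expectation over the samples and the bidders.

## 4 ALGORITHM

Both algorithms use $2N$ samples and parameters $\gamma\in(0,1/2]$ and $q\in(0,1)$. The first $N$ samples define a grid.

**Definition (rank grid).** Put $r_0=0$, $\ell_j=\lceil(\gamma r_{j-1}+qN)/8\rceil$ and $r_j=r_{j-1}+\ell_j$. Let $J$ be the first index with $r_J>N$. Cut each coordinate at its $r_1$-th, …, $r_{J-1}$-th highest sample. This divides the signals into $J^d$ *cells*.

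> **Algorithm 1: Grid-Myerson$(\gamma,q,k)$**
> 1. Build the rank grid from the first $N$ samples.
> 2. For each cell $c$, collect the valuations of the $M_c$ remaining samples that fall in $c$.
> 3. Mark the $k$ highest of them down to the $k$-th highest. Let $G_c$ be the resulting empirical demand, with $G_c=0$ if $M_c<k$.
> 4. When bidders arrive in cells $c_1,\dots,c_n$, run $\mathrm{Mye}(G_{c_1},\dots,G_{c_n})$.

### 4.1 Grid-Myerson for BV

We take $q=\gamma/n$ and $k=1$, so Step 3 changes nothing. The grid is roughly uniform on the top $1/n$ of the ranks and geometric elsewhere.

### 4.2 Guarded Grid-Myerson for RV

We take $q$ from Assumption 3 and $k=\lceil\gamma^{-2}\rceil$. Any price that the auction charges is then met by at least $k$ samples, so the demand at that price is known up to a relative error of order $\gamma$.

**Computational Efficiency.** Training consists of sorting and one convex hull per nonempty cell. It takes $O(dN\log N)$ time. The output is exactly truthful for every sample.

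## 5 SAMPLE COMPLEXITY ANALYSIS

### 5.1 Upper Bounds

The first lemma is the half-Lipschitz property that we need. It concerns demand rather than price.

**Lemma 1 (half-Lipschitz property).** If $G_i\ge\alpha_iF_i$ with $\alpha_i\in[0,1]$, then for every auction $A$,
$$\mathrm{Opt}(\mathbf G)\ge\sum_i\alpha_i\mathrm{Rev}_i(A;\mathbf F).$$

*Proof.* Given a bid $v_i$, draw $\xi_i$ uniformly from $(0,1)$ and set $U_i=\Pr_{G_i}[v>v_i]+\xi_i\Pr_{G_i}[v=v_i]$. This is non-increasing in $v_i$, and it is uniform when $v_i\sim G_i$.

If $U_i<\alpha_i$, submit to $A$ the proxy bid $\sup\{p:\alpha_iF_i(p)>U_i\}$. The proxy is at most $v_i$, since $p>v_i$ implies $\alpha_iF_i(p)\le G_i(p)\le U_i$. Otherwise, submit an independent draw from $F_i$, and withhold the item if that draw wins.

The proxies are independent with demands $F_i$, and the new allocation is monotone, so (M1) applies. Fix the other proxies and a threshold that $A$ offers bidder $i$. In the new auction he wins with $\alpha_i$ times the original probability, and his threshold is no smaller. ∎

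**Lemma 2 (rank markdown).** Let $\bar s=(1+\gamma)s+(q,\dots,q)$ and $V=\mathrm{Opt}((F_{\bar s_i})_i)$. Then $\mathbb EV\ge(1+\gamma)^{-d}\,\mathrm{OPT}_{>q}$.

*Proof.* The vector $\bar s$ has density $(1+\gamma)^{-d}$ on $(q,1)^d$, and $F_{\bar s}=0$ when it falls outside that set. So $(F_{\bar s_i})_i$ has the same law as $(B_iF_{s_i}\mathbf 1[s_i\in(q,1)^d])_i$, where the $B_i$ are independent Bernoulli variables of mean $(1+\gamma)^{-d}$. For fixed $(s_i)_i$, apply Lemma 1 with $\alpha_i=B_i$, average over the $B_i$, and take the supremum over $A$. ∎

Three supporting lemmas are proved in Appendix C. The first is the strong revenue monotonicity of Devanur et al. (2016), combined with the scale invariance of scores.

**Lemma 3.** If $\mathbf G$ has finite support and $F_i\ge\alpha_iG_i$ with $\alpha_i\in[0,1]$, then $\mathrm{Rev}(\mathrm{Mye}(\mathbf G);\mathbf F)\ge\mathrm{Opt}((\alpha_iG_i)_i)$.

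**Lemma 4.** We have $J\le\bar J:=1+9\gamma^{-1}\ln(1+\gamma/q)$. Let $0=z_0<\dots<z_J=1$ be the ranks of the cell boundaries in a coordinate. With probability at least $1-768d/(\gamma qN)$, every coordinate satisfies
$$z_j\le(1+\gamma)z_{j-1}+q\quad(j\le J),\qquad z_j-z_{j-1}\ge q/16\quad(j<J).$$

We call such a grid *good*. Let $\mu_c$ be the probability of cell $c$, and let $F_c=\mathbb E[F_s\mid s\in c]$. On a good grid, any $s,s'$ in one cell satisfy $s'\le\bar s$. Hence
$$F_c\ge F_{\bar s}\qquad\text{for all }s\in c. \tag{1}$$

The empirical demand of $M$ draws from $F$ can be written as $\hat F(p)=\Gamma(F(p))$, where $\Gamma$ is the empirical CDF of their quantiles. We set $\Gamma=0$ if $M=0$.

**Lemma 5.** (a) For $1/M\le b\le1$, the variable $Y_b=\sup_{b\le u\le1}|\Gamma(u)/u-1|$ satisfies $\mathbb EY_b^4\le13/(Mb)^2$.

(b) The variable $W=\sup_{0\le u\le1}(|\Gamma(u)-u|-\gamma u)_+$ satisfies $\mathbb EW\le C/(\gamma(M+1))$.

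**Theorem 6 (upper bound for BV).** Under Assumptions 1 and 2, Grid-Myerson earns at least $\mathrm{OPT}-\varepsilon$ with $O_d(n\log^d(1+n)/\varepsilon^{d+2})$ samples.

*Proof.* For a demand $F$ on $(0,1]$ and $w\in[0,1]$, write $F\oplus w=\min\{1,F+w\}$ on $(0,1]$. This moves the lowest $w$ of the probability mass to the value $1$. Total payments lie in $[0,1]$, so applying this change to one bidder alters the revenue of any auction by at most $w$.

Fix a good grid, the remaining samples and the bidders' ranks. Write $F_i=F_{c_i}$ and $G_i=G_{c_i}$, and let $W_i$ be the variable of Lemma 5(b) for cell $c_i$. Then $|G_i-F_i|\le\gamma F_i+W_i$. Together with (1), this gives
$$F_i\oplus W_i\ge(1-\gamma)G_i,\qquad \big((1-\gamma)G_i\big)\oplus W_i\ge(1-\gamma)^2F_{\bar s_i}.$$
Apply Lemma 3 to the first inequality and Lemma 1 to the second:
$$\mathrm{Rev}(\mathrm{Mye}(\mathbf G);\mathbf F)\ \ge\ \mathrm{Opt}((1-\gamma)\mathbf G)-\sum_iW_i\ \ge\ (1-\gamma)^2V-2\sum_iW_i. \tag{2}$$

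The auction uses the signals only through their cells. Given the cells, the valuations are independent with demands $F_{c_i}$. So the expectation of the left side of (2) is the algorithm's revenue on this grid.

Since $M_c\sim\mathrm{Bin}(N,\mu_c)$, we have $\mathbb E[1/(M_c+1)]\le1/(N\mu_c)$. Therefore
$$\mathbb E\sum_iW_i\le n\sum_c\mu_c\frac{C}{\gamma N\mu_c}=\frac{CnJ^d}{\gamma N}.$$
Also $\mathrm{OPT}_{>q}\ge\mathrm{OPT}-ndq$ by a union bound. By Lemmas 2 and 4, the expected loss is at most
$$(d+2)\gamma+ndq+\frac{Cn\bar J^d}{\gamma N}+\frac{768d}{\gamma qN}.$$
With $q=\gamma/n$ we have $\bar J\le10\ln(1+n)/\gamma$. Taking $N=\lceil n\ln^d(1+n)/\gamma^{d+2}\rceil$ makes each term $O_d(\gamma)$. Finally, let $\gamma$ be a small multiple of $\varepsilon$. ∎

**Theorem 7 (upper bound for RV).** Under Assumptions 1 and 3 with $q\le\varepsilon/32$, Guarded Grid-Myerson earns at least $(1-\varepsilon)\mathrm{OPT}$ with
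$$O\Big(\frac{n\log(\varepsilon/q)}{\varepsilon^4}+\frac1{q\varepsilon^3}\Big)$$
samples.

The proof is in Appendix A. The new difficulty is that poorly sampled cells may contain the most valuable bidders, so the relative error is correlated with the revenue. We split a bidder's error into its effect on the others' revenue, where it can be averaged over his rank, and its effect on his own marginal contribution. These give the two terms of the bound.

### 5.2 Lower Bounds

We use the following form of Assouad's lemma.

**Lemma 8.** Consider instances $P_b$ indexed by strings $b$ of $K$ bits, and let $b^j$ be $b$ with bit $j$ flipped. Suppose that, for all $b$, $j$ and auctions $A$:

- $\mathrm{KL}(P_b\|P_{b^j})\le\kappa$;
- the revenue loss of $A$ on $P_b$ is at least $\sum_jL_j(b,A)$, where $L_j\ge0$;
- $L_j(b,A)+L_j(b^j,A)\ge\lambda$.

Then every learner with at most $1/(2\kappa)$ samples has expected loss at least $K\lambda/4$ on some $P_b$.

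*Proof.* By Pinsker's inequality, the laws of the learned auction under $b$ and $b^j$ are within total variation $1/2$. So the two expectations of $L_j$ sum to at least $\lambda/2$. Average over $b$ and sum over $j$. ∎

**Theorem 9 (lower bound for BV).** For all $n,d\ge1$ and $\varepsilon\le1/100$, the sample complexity of BV is $\Omega_d(n\log^d(1+n)/\varepsilon^{d+2})$.

*Proof.* Let $\gamma=50\varepsilon$. Take $K$ signals $c$ with probabilities $\mu_c$ such that $a_c:=1/(4nK\mu_c)\le1/2$. Given signal $c$ and a bit $b_c=\pm1$, let
$$\Pr[v=1]=a_c\frac{1+\gamma b_c}2,\qquad\Pr[v=\tfrac12]=a_c\frac{1-\gamma b_c}2,\qquad\Pr[v=0]=1-a_c.$$
The virtual values are $1$, $-\gamma b_c/(1-\gamma b_c)$ and a negative number, and the scores are their positive parts. By (M2), the loss of any auction is at least
$$\mathbb E\Big[\max_i(\varphi_i)_+-\sum_ix_i\varphi_i\Big], \tag{3}$$
whose integrand is nonnegative.

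Consider the event that bidder $i$ has signal $c$ and value $1/2$, while all others have value $0$. These events are disjoint over $(i,c)$. The others all have value $0$ with probability $\pi=(1-\frac1{4n})^{n-1}\ge3/4$.

For a fixed auction, the conditional probability $x$ that $i$ wins on this event does not depend on $b$. The event contributes to (3) at least $\frac12\gamma\mu_ca_c\pi x$ if $b_c=1$, and at least $\frac12\gamma\mu_ca_c\pi(1-x)$ if $b_c=-1$. Summing over $i$ gives $\lambda=3\gamma/(32K)$.

Flipping $b_c$ has divergence $\mu_ca_c\gamma\ln\frac{1+\gamma}{1-\gamma}\le\gamma^2/(nK)$. By Lemma 8, any learner with at most $nK/(2\gamma^2)$ samples loses at least $3\gamma/128>\varepsilon$.

It remains to make $K$ large under Assumption 1. Let $J=1+\lfloor\ln(2n)/(3d\gamma)\rfloor$. Let each signal coordinate independently equal $-j$ with probability proportional to $e^{3\gamma j}$, for $j=0,\dots,J-1$. Then $K=J^d$ and $K\mu_c\ge e^{-3\gamma d(J-1)}\ge1/(2n)$, so $a_c\le1/2$.

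Lowering a coordinate by one multiplies $a_c$ by $e^{-3\gamma}\le\frac{1-\gamma}{1+\gamma}$. Hence the demands are ordered for every $b$. Since $K\ge(\ln(2n)/(3d\gamma))^d$, the theorem follows. ∎

**Theorem 10 (lower bound for RV).** There is an absolute $\varepsilon_0>0$ such that, for all $n\ge1$, $\varepsilon\le\varepsilon_0$ and $q\le\varepsilon/32$, the sample complexity of RV is
$$\Omega\Big(\frac{n\log(\varepsilon/q)}{\varepsilon^4}+\frac1{q\varepsilon^3}\Big).$$

Appendix B proves this with the same geometric ladder of signals, hiding each bit in the far tail of a regular distribution.

The BV bounds also extend to a seller who does not know how to score the bidders.

**Corollary 11 (unknown linear signal).** Suppose the seller observes features $y\in\mathbb R^m$. Suppose the law of $v\in[0,1]$ given $y$ depends only on $y^\top\theta^*$ and is stochastically increasing in it, with $\theta^*$ unknown. For $\varepsilon\le1/100$, the sample complexity is
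$$\Omega\Big(\frac{n\log(1+n)}{\varepsilon^3}+\frac{nm}{\varepsilon^2}\Big)\quad\text{and}\quad O\Big(\frac{n\log(1+n)}{\varepsilon^3}+\frac{nm\log(nm/\varepsilon)}{\varepsilon^2}\Big).$$

*Proof.* For every $\theta$, let $A_\theta$ be Grid-Myerson with accuracy $\varepsilon/2$ and signals $y^\top\theta$, trained on the same $2N$ tagged samples. By Theorem 6, $A_{\theta^*}$ loses at most $\varepsilon/2$ in expectation. Group $nT$ further samples into $T$ bidder profiles, and select the $A_\theta$ with the highest average revenue on them.

These $T$ revenues depend on $\theta$ only through the signs of $(y-y')^\top\theta$ over at most $h=(2N+nT)^2$ pairs. There are at most $(2h+1)^m$ such sign patterns, including zeros. By symmetrization and the finite-class maximal inequality, the expected uniform deviation of the averages is $O(\sqrt{m\log h/T})$. So $T=O(m\varepsilon^{-2}\log(nm/\varepsilon))$ suffices.

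The first lower-bound term is Theorem 9. For the second, use the construction in its proof with $K=m$, with $y$ uniform on the standard basis, and with $\theta^*=b$. All $a_c$ are then equal, so the demands are ordered by $y^\top\theta^*$. ∎

## 6 DISCUSSION

**Auctions without Signals.** Suppose instead that we have $M$ samples from each bidder's own distribution. For $[0,1]$ valuations, the argument for (2) bounds the loss by $2\gamma+Cn/(\gamma M)$. For regular valuations, Steps 1 and 2 of Appendix A, with $\tau_i=2k/M$, bound the relative loss by $O(\gamma+n/(\gamma^2M))$. So $O(n/\varepsilon^2)$ and $O(n/\varepsilon^3)$ samples per bidder suffice. For one item and guarantees in expectation, this removes the logarithmic factors from the corresponding bounds of Guo et al. (2019).

**Dependent Coordinates.** For $d\ge2$, some restriction on the law of the signal is necessary. Signals on the line $\sigma^{(1)}+\sigma^{(2)}=0$ are pairwise incomparable. The proof of Theorem 9 then works for every $K$, so no finite sample suffices. We have not determined the weakest condition that can replace independence.

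**Other Limitations.** The constants in BV are not tight in $d$, and Corollary 11 leaves one logarithmic factor. We also do not treat censored feedback or several items.

## 7 CONCLUSION

We have determined, up to constant factors, the sample complexity of single-item auctions with ordered side information, for both bounded and regular valuations. A rank markdown shows that a geometric grid of signals preserves nearly all revenue without any continuity assumption. The lower bounds show that the cost of learning on this grid cannot be avoided.

# Appendix

## A Proof of the Upper Bound for RV: Theorem 7

Write $F^\tau=F\cdot\mathbf 1[F\ge\tau]$ for the demand obtained by capping the valuation at quantile $\tau$. Note that $F\ge G$ implies $F^\tau\ge G^\tau$.

**Step 1: capping costs little.** Truncation arguments of this kind also appear in Devanur et al. (2016) and Guo et al. (2019). We claim that, for regular $F_i$ and $\tau_i>0$ with $t=\sum_i\tau_i$,
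$$\mathrm{Opt}((F_i^{\tau_i})_i)\ge(1-2t)\,\mathrm{Opt}(\mathbf F). \tag{4}$$

We may assume $t<1/2$. Put $X_i=(R_i'(U_i))_+\mathbf 1[U_i>\tau_i]$. Since $R_i$ is concave and nonnegative,
$$R_i(0+)+\int_0^{\tau_i}(R_i')_+=\sup_{u\le\tau_i}R_i(u)\le\frac{R_i(\tau_i)}{1-\tau_i}.$$
So (M3) gives $(1-t)\mathrm{Opt}(\mathbf F)\le S$, where $S=\sum_iR_i(\tau_i)+\mathbb E\max_iX_i$.

The capped valuations are bounded and regular. Their virtual values are $R_i(\tau_i)/\tau_i$ when $U_i\le\tau_i$, and $R_i'(U_i)$ otherwise. We evaluate their optimal revenue by (M3) on two kinds of events.

- The event that only bidder $i$ has $U_i\le\tau_i$ contributes at least $(1-t)R_i(\tau_i)$.
- The event that no bidder does has probability at least $1-t$. Conditioning on it keeps the $X_i$ independent and increases each stochastically. So it contributes at least $(1-t)\mathbb E\max_iX_i$.

The total is at least $(1-t)S\ge(1-t)^2\mathrm{Opt}(\mathbf F)$, which proves (4).

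**Step 2: sampling error is a random markdown of demand.** Take $N\ge128(n\bar J+1/q)/\gamma^3$ and fix a good grid. Note that $4\le k\le2/\gamma^2$. For each cell $c$ other than the last, $\mu_c\ge q/16$, and so
$$\tau_c:=\frac{4k}{N\mu_c}\le\gamma.$$

If $M_c\ge N\mu_c/2$, put $b=k/(2M_c)\in[1/M_c,1]$ and $\rho_c=\min\{1,2Y_b\}$, with $Y_b$ from Lemma 5. Otherwise put $\rho_c=1$. Lemma 5(a) and Chebyshev's inequality give
$$\mathbb E\rho_c\le Ck^{-1/2}+\frac4{N\mu_c}\le C\gamma.$$
We claim that
$$F_c\ge(1-\rho_c)G_c,\qquad G_c\ge(1-\rho_c)F_c^{\tau_c}. \tag{5}$$

This is trivial if $\rho_c=1$, so assume $M_c\ge N\mu_c/2$ and $Y_b<1/2$. Let $\hat F_c$ be the empirical demand before Step 3 of the algorithm. Then $G_c=\hat F_c\cdot\mathbf 1[\hat F_c\ge2b]$.

- If $G_c(p)>0$, then $\Gamma(F_c(p))\ge2b>\Gamma(b)$. Hence $F_c(p)>b$, and so $G_c(p)\le(1+Y_b)F_c(p)$.
- If $F_c(p)\ge\tau_c$, then $F_c(p)\ge4b$. Hence $\hat F_c(p)\ge(1-Y_b)F_c(p)\ge2b$, and so $G_c(p)=\hat F_c(p)$.

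This proves (5). For the last cell, set $\rho_c=1$ and $\tau_c=0$. Its bidders have $\bar s\ge1$ and thus $F_{\bar s}=0$, so they can be omitted from the benchmark.

Now fix the bidders' ranks, and write $\rho_i=\rho_{c_i}$ and $\tau_i=\tau_{c_i}$. Let $A$ be optimal for $\mathbf F'=(F_{\bar s_i}^{\tau_i})_i$. By Lemma 3, (5), (1) and Lemma 1,
$$\mathrm{Rev}\big(\mathrm{Mye}((G_{c_i})_i);(F_{c_i})_i\big)\ge\mathrm{Opt}\big(((1-\rho_i)G_{c_i})_i\big)\ge\sum_i(1-\rho_i)^2\mathrm{Rev}_i(A;\mathbf F').$$
Neither $A$ nor $\mathbf F'$ depends on the second half of the sample. Average over that half and apply (4). For small $\gamma$, the result is at least
$$(1-C\gamma)\Big(1-2\sum_i\tau_i\Big)V. \tag{6}$$
We used regularity only for $F_{\bar s_i}$. The mixtures $F_c$ need not be regular.

**Step 3: separating the error from the revenue.** Let $V_{-i}$ be $V$ with bidder $i$'s demand replaced by $0$. Lemma 1 gives $V_{-i}\le V$. It also gives $V_{-i}\ge\sum_{j\ne i}\mathrm{Rev}_j(A';(F_{\bar s_l})_l)$ for every auction $A'$. Summing over $i$ and taking the supremum over $A'$ yields
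$$\sum_i(V-V_{-i})\le V.$$

The variable $V$ is bounded, because $F_{\bar s}$ is dominated by the regular demand at rank $q$. Given the grid, $V_{-i}$ is independent of $\tau_i$. Also $n\,\mathbb E\tau_1\le4knJ/N\le\gamma$. Hence
$$\mathbb E\Big[V\sum_i\tau_i\Big]=\sum_i\mathbb E\tau_i\,\mathbb EV_{-i}+\mathbb E\sum_i\tau_i(V-V_{-i})\le\big(n\,\mathbb E\tau_1+\max_c\tau_c\big)\mathbb EV\le2\gamma\,\mathbb EV.$$

Average (6) over the ranks and apply Lemma 2. The grid is good with probability $1-O(\gamma^2)$, and revenue is always nonnegative. So the algorithm earns at least $(1-C\gamma)\mathrm{OPT}_{>q}$.

Choose $\gamma$ so that $C\gamma=\varepsilon/2$, and apply Assumption 3. Since $\bar J=O(\varepsilon^{-1}\log(\varepsilon/q))$, the required $N$ is as stated. ∎

## B Proof of the Lower Bound for RV: Theorem 10

Let $\gamma=700\varepsilon\le1/50$, $H=1/\gamma$ and $r=1-6\gamma$.

**A pair of distributions.** For $a\in(0,1]$ and $0<p\le H$, define
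$$F_{a,0}(p)=\frac a{p+a},\qquad F_{a,1}(p)=\min\Big\{\frac a{p+a},\ \frac{ra}{(p-2)_+}\Big\},$$
where $ra/0=\infty$. Both demands vanish for $p>H$. They have the following properties.

1. Their revenue curves are $\min\{Hu,\,a(1-u)\}$ and $\min\{Hu,\,ra+2u,\,a(1-u)\}$. Both are concave and at most $a$.
2. They agree up to $p^*=(2+ra)/(6\gamma)\in[H/3,H/2]$. Below $H$ the virtual value is $-a$, except that under $F_{a,1}$ it equals $2$ on $(p^*,H)$.
3. For $p\ge p^*$ we have $1\le\frac{p+a}{p-2}\le1/r$. The likelihood ratio is $r(\frac{p+a}{p-2})^2$ on $(p^*,H)$ and $r\frac{H+a}{H-2}$ at $H$, so it lies in $[r,1/r]$. Values above $H/3$ have probability at most $3a\gamma$. Bounding KL by $\chi^2$, the divergence in either direction is at most $(7\gamma)^2\cdot3a\gamma=147a\gamma^3$.
4. On $(H/2,H)$, both densities are at least $ra/(p+a)^2$. The integral of this function there is at least $a\gamma/2$.
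5. If $a'\le ra$, then $F_{a',1}\le F_{a',0}\le F_{a,1}\le F_{a,0}$.

**The instances.** There are $K$ main signals $j=1,\dots,K$, in decreasing order. Signal $j$ has probability $\beta/a_j$ and demand $F_{a_j,b_j}$, where $a_j=a_1r^{j-1}\le1$ and $b_j\in\{0,1\}$.

The remaining probability goes to one lowest signal. Its demand is $a_*/(p+a_*)$ on $(0,1]$ and zero beyond, where $0\le a_*\le ra_K$. This demand is regular. Its virtual value is $1$ at the value $1$ and nonpositive below it. By Property 5, Assumption 1 holds for all $b$.

Put $\Lambda=nK\beta$. Both parameter choices below satisfy
$$\sum_j\frac\beta{a_j}\le\frac12,\qquad\Lambda\le\frac18,\qquad na_*\le2\Lambda,\qquad nqa_1\le\frac{\varepsilon\Lambda}4. \tag{7}$$

By (M3), adding a bidder raises the optimal revenue by at most the maximum of his revenue curve. Hence
$$\mathrm{OPT}\le\Lambda+na_*\le3\Lambda,\qquad\mathrm{OPT}-\mathrm{OPT}_{>q}\le nqa_1.$$
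Each bidder has value $H$ with probability at least $rK\beta/(H+1)\ge0.8K\beta\gamma$. Posting the price $H$ therefore gives $\mathrm{OPT}\ge H(1-e^{-0.8\Lambda\gamma})\ge\Lambda/2$. With (7), this verifies Assumption 3.

By (M3), the loss of any auction is again at least (3). Let $E_{ij}$ be the event that bidder $i$ has signal $j$ and a value in $(H/2,H)$, while all other values are at most $H/3$. These events are disjoint. The condition on the others has probability at least $1-3\Lambda\gamma\ge0.9925$. Their joint law, restricted to that condition, does not depend on $b$.

**Choice I: rare signals.** Suppose $q\le\varepsilon/(32n)$. Take
$$a_1=1,\qquad a_*=0,\qquad K=\lceil1/(12\gamma)\rceil,\qquad\beta=\frac{4q}{\varepsilon K}.$$
Then $a_K\ge1-6\gamma(K-1)\ge1/2$ and $\Lambda=4nq/\varepsilon$, so (7) holds.

On $E_{ij}$, the other bidders have nonpositive virtual values. The integrand of (3) is thus at least $x_i/2$ if $b_j=0$, and at least $2(1-x_i)$ if $b_j=1$. These sum to at least $1/2$. Integrating against the common density in Property 4 and summing over $i$, we may take $\lambda=n\beta\gamma/5$ in Lemma 8.

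**Choice II: competition.** Suppose $n\ge2$, and let $B=\min\{4n,\varepsilon/(8q)\}\ge4$. Take
$$K=\Big\lfloor\frac{\ln B}{\ln(1/r)}\Big\rfloor,\qquad a_*=\frac1{4n},\qquad a_1=a_*r^{-K},\qquad\beta=\frac1{8nK}.$$
Then $K=\Theta(\gamma^{-1}\ln B)$, $\Lambda=1/8$ and $a_*\le a_j\le B/(4n)\le1$, so (7) holds.

Shrink $E_{ij}$ by also requiring that some other bidder has the lowest signal and value $1$. Each bidder does so with probability at least $1/(10n)$. The combined condition on the others therefore has probability at least $1-e^{-1/20}-0.0075\ge0.04$.

On the smaller event, the best competing virtual value is $1$. The integrand of (3) is at least $x_i$ if $b_j=0$, and at least $1-x_i$ if $b_j=1$. As before, we may take $\lambda=n\beta\gamma/50$.

**Combining the two choices.** In both cases $\kappa=147\beta\gamma^3$ by Property 3. By Lemma 8, a learner with at most $1/(294\beta\gamma^3)$ samples has, on some instance, expected loss at least
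$$\frac{\Lambda\gamma}{200}\ge\frac{\gamma\,\mathrm{OPT}}{600}>\varepsilon\,\mathrm{OPT}.$$

Write $z=\varepsilon/q\ge32$. Choice I gives the lower bound $\Omega(z/\varepsilon^4)$ when $z\ge32n$. Choice II gives $\Omega(n\ln B/\varepsilon^4)$ when $n\ge2$. We need $\Omega((n\ln z+z)/\varepsilon^4)$.

- If $n=1$, Choice I suffices.
- If $n\ge2$ and $z\ge32n$, then $B=4n$ and $n\ln z\le n\ln(4n)+z/4$. The two choices together suffice.
- If $z<32n$, then $n\ge2$, $B=z/8$ and $n\ln z+z=O(n\ln B)$. Choice II suffices. ∎

## C Proofs of the Supporting Lemmas

### C.1 Proof of Lemma 3

Independently across bidders, couple $v_i\sim F_i$ with $v_i'\sim\alpha_iG_i$ so that $v_i\ge v_i'$. Let $\psi_i$ be the score function of $G_i$. By (M2) and scale invariance, $\mathrm{Opt}((\alpha_iG_i)_i)=\mathbb E\max_i\psi_i(v_i')$.

Fix $v_{-i}$ and put $t_i=\max_{j\ne i}\psi_j(v_j)$, with $t_i=0$ if $n=1$. If bidder $i$ can win, his threshold is a support point $p$ of $G_i$, and every lower bid has a strictly lower score. So $(G_i(p),pG_i(p))$ lies on the concave majorant. This gives $p\ge\psi_i(p)\ge t_i$ and
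$$p\,\alpha_iG_i(p)=\mathbb E\big[\psi_i(v_i')\mathbf 1[v_i'\ge p]\big].$$
His expected payment is therefore
$$pF_i(p)\ge(p-t_i)\alpha_iG_i(p)+t_iF_i(p)=\mathbb E\big[(\psi_i(v_i')-t_i)_++t_i\mathbf 1[i\text{ wins}]\ \big|\ v_{-i}\big].$$
If he cannot win, both his payment and the last expectation are zero.

Now sum over $i$. If $j$ wins, his term inside the expectation is $\max\{\psi_j(v_j'),t_j\}\ge\max_i\psi_i(v_i')$, and the other terms are nonnegative. If nobody wins, all scores are zero. Taking expectations proves the lemma. ∎

### C.2 Proof of Lemma 4

Put $y_j=\gamma r_j+qN$. Then $y_0=qN$, $y_j\ge(1+\gamma/8)y_{j-1}$ and $y_{J-1}\le(\gamma+q)N$. Since $\ln(1+\gamma/8)\ge\gamma/9$, we get $J\le\bar J$. We also get $\ell_j\ge y_{j-1}/8\ge j\gamma qN/64$.

We may assume $qN\ge8$, since otherwise the probability bound is vacuous. Then $\ell_j\le y_{j-1}/4$.

For $j<J$, the spacing $z_j-z_{j-1}$ has the law of the $\ell_j$-th smallest of $N$ uniform variables. The last spacing spans at most $\ell_J$ gaps between order statistics. Binomial Chernoff bounds give
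$$\Pr\Big[z_j-z_{j-1}>\frac{2\ell_j}N\Big]\le e^{-\ell_j/4}\quad(j\le J),\qquad\Pr\Big[z_j-z_{j-1}<\frac{\ell_j}{2N}\Big]\le e^{-\ell_j/6}\quad(j<J).$$
Over all $j$ and all coordinates, these sum to at most $2d\sum_{j\ge1}e^{-j\gamma qN/384}\le768d/(\gamma qN)$.

Outside these events, $z_{j-1}\ge r_{j-1}/(2N)$. Hence $z_j-z_{j-1}\le y_{j-1}/(2N)\le\gamma z_{j-1}+q$. For $j<J$, we also have $z_j-z_{j-1}\ge\ell_j/(2N)\ge q/16$. ∎

### C.3 Proof of Lemma 5

(a) Given the sample points above $u$, the others are uniform on $(0,u]$. So $\Gamma(u)/u$ is a martingale as $u$ decreases. The fourth central moment of $\mathrm{Bin}(M,b)$ is at most $3(Mb)^2+Mb\le4(Mb)^2$. Doob's inequality gives $\mathbb EY_b^4\le(4/3)^4\cdot4/(Mb)^2\le13/(Mb)^2$.

(b) The case $M=0$ is trivial. Otherwise let $b_j=2^j/M$ for $j\ge0$. Splitting $[0,1]$ at these points gives
$$W\le\Gamma(1/M)+\frac1M+\sum_{j:\,b_j\le1}2b_j(Y_{b_j}-\gamma)_+.$$
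Use $(Y-\gamma)_+\le\min\{Y,Y^4/\gamma^3\}$ and part (a):
$$\mathbb EW\le\frac2M+\frac CM\sum_{j\ge0}\min\{2^{j/2},\,2^{-j}\gamma^{-3}\}\le\frac C{\gamma M}.$$
The last step splits the sum at $2^j=\gamma^{-2}$ into two geometric series. ∎
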